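# Sharp limits on two-level multigrid reduction-in-time for method-of-lines discretizations of linear advection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid reduction-in-time (MGRIT) converges poorly on advection problems when the coarse grid carries a standard discretization. For method-of-lines schemes of odd order, De Sterck, Falgout, Krzysik and Schroder proved a lower bound on the two-level convergence factor of such coarse-grid operators. We determine the best factor achievable by *any* coarse-grid operator of prescribed rational degree, in the limit of large coarsening factor $m$ at fixed CFL number. We consider periodic, one-dimensional, constant-wave-speed advection, and fine-grid schemes of any order that damp every nonconstant Fourier mode. If the dissipation has order $\sigma$ and the degree, or number of Runge–Kutta stages, grows like $\kappa m^{1-1/\sigma}$, then the optimal factor converges to an explicit function of $\kappa$. For dispersive schemes we find a second explicit limit for operators that may also contain an arbitrary shift, as semi-Lagrangian operators do. It follows that no modified semi-Lagrangian operator of bounded degree is robust in $m$ for dispersive schemes, whereas bounded degree suffices for dissipative ones. On sufficiently fine meshes, the same limits give the optimal one-iteration error norm among all stable matrices, circulant or not, subject to a rank bound on one off-diagonal block.

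**Keywords:** parallel-in-time · MGRIT · Parareal · advection equation · rational approximation

**Mathematics Subject Classification:** 65M55 · 65M22 · 65F10 · 41A20

## 1 Introduction

Multigrid reduction-in-time (MGRIT) [8] and Parareal [14] obtain parallelism in time by replacing $m$ steps of a fine-grid operator $\Phi$ with one step of a cheaper coarse-grid operator $\Psi$. For diffusion, rediscretization usually gives a good $\Psi$. For advection it does not [9, 10], a failure that has been traced to phase errors [16] and to smooth characteristic components [5].

For method-of-lines schemes, the reference result is due to De Sterck, Falgout, Krzysik and Schroder [4, Thm. 1]. Suppose that both grids use the same upwind differences of odd order $p$, with Runge–Kutta methods of order $p$. Then, up to terms that vanish with the mesh size, the two-level convergence factor is at least

$$
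c^p\left|\frac{\hat e_{\rm RK}^{\rm (fine)}-m^p\,\hat e_{\rm RK}^{\rm (coarse)}}{\hat e_{\rm FD}+(mc)^p\,\hat e_{\rm RK}^{\rm (coarse)}}\right|. \tag{1}
$$

Here $c$ is the CFL number and the $\hat e$ are error constants. Under rediscretization, (1) tends to $1-m^{-p}$ as $c\to\infty$. A similar bound for semi-Lagrangian schemes appears in [5].

These bounds do not say what a better designed $\Psi$ could achieve. Better designs include numerically optimized stencils [2] and semi-Lagrangian steps followed by an implicit correction [3, 4]. The latter work well in experiments for odd $p$ but not for even $p$, which [4, Sec. 6.4] leaves unexplained. Corrected implicit method-of-lines operators are also reported to perform poorly [4, Rem. 2].

We replace (1) by a bound that holds for all coarse-grid operators of a given degree, and we prove that it is asymptotically attained. Assume that $\Phi$ damps every nonconstant mode, and that the modulus of its symbol is $1-b\omega^\sigma+\cdots$ at small frequencies $\omega$. Fix $c$ and the number $\nu$ of CF-relaxations, and let $m\to\infty$. Among rational functions of degree $d\sim\kappa m^{1-1/\sigma}$ of an upwind difference matrix, the optimal convergence factor tends to

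$$
\exp\!\big(-(\nu+1)\,b\,(\pi\kappa/c)^{\sigma}\big).
$$

This class includes all $d$-stage Runge–Kutta methods, with coefficients tuned freely to $m$ and $c$.

If the fine-grid scheme is dispersive, with phase error of order $r<\sigma$, we also find the optimum when an arbitrary shift is allowed. The critical degree is then of order $m^{1-r/\sigma}$. Thus, for large $m$, the difficulty with dispersive schemes cannot be removed by any correction of bounded degree. For the norm of one iteration, both limits extend to non-circulant operators. The lower bounds are Theorems 1 and 2, and their sharpness is Theorem 3.

Two earlier results are close in spirit. Angel, Götschel and Ruprecht [1] bound the Parareal error norm from below using the rank of a spatially coarsened $\Psi$. We constrain only one off-diagonal block, so $\Psi$ may have full rank. Jawecki and Singh [12] show that a unitary rational function of degree $d$ can approximate $e^{\mathrm i\omega x}$ on $[-1,1]$ with error below $2$ exactly when $\omega<(d+1)\pi$. Our bounds reflect the same count of one degree per wavelength. To attain this count for MGRIT we must also handle nonlinear phases, decay outside the interval, and relative accuracy at zero frequency. The proofs use Radon's inequality for plane curves [15], phase-space counting in the manner of Landau and Pollak [13], and almost analytic extensions as in Helffer and Sjöstrand [11].

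Section 2 fixes the model problem and the convergence framework, and Section 3 describes the fine- and coarse-grid operators. Lower bounds are in Section 4 and operators attaining them in Section 5. Section 6 concludes. The two longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model problem

We consider $u_t+\alpha u_x=0$ with constant $\alpha>0$ and periodic boundary conditions. The mesh has $n_x$ points with spacing $h$ and $n_t$ time steps of size $\delta t$, and $c=\alpha\delta t/h$. The discrete problem is $\boldsymbol u_{k+1}=\Phi\boldsymbol u_k$. All norms are $\ell^2$-norms.

The *symbol* of a circulant matrix is its eigenvalue on the mode $(e^{\mathrm il\omega})_l$. The mesh frequencies are $\omega\in2\pi\mathbb Z/n_x$. The cyclic shift $(S\boldsymbol v)_l=v_{l-1}$ has symbol $e^{-\mathrm i\omega}$. A *difference matrix* is a fixed real Laurent polynomial in $S$ whose symbol is $\mathrm i\omega+O(\omega^2)$.

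### 2.2 Convergence framework

Consider two-level MGRIT with coarsening factor $m$ and $\mathrm F(\mathrm{CF})^\nu$-relaxation; $\nu=0$ gives Parareal. Assume that $n:=n_t/m$ is an integer larger than $\nu+1$, and let $Z$ be the $n\times n$ lower shift matrix. The error at the C-points after $t=0$ is propagated by [6, 17]

$$
\mathcal E=(I-Z\otimes\Psi)^{-1}\big(Z^{\nu+1}\otimes(\Phi^m-\Psi)\Phi^{m\nu}\big). \tag{2}
$$

Reading off block subdiagonal number $k(\nu+1)$ of $\mathcal E^k$ gives

$$
\|\mathcal E^k\|\ge\big\|[(\Phi^m-\Psi)\Phi^{m\nu}]^k\big\|\qquad\text{if }k(\nu+1)<n. \tag{3}
$$

For circulant $\Phi,\Psi$ with continuous symbols $\lambda,\mu$, define

$$
\rho(\Psi)=\sup_{0<|\omega|\le\pi}|\lambda|^{m\nu}\frac{|\lambda^m-\mu|}{1-|\mu|},\qquad
\underline\rho(\Psi)=\max_{|\omega|\le\pi}|\lambda|^{m\nu}|\lambda^m-\mu|. \tag{4}
$$

The expression under the supremum is read as $0$ where $|\lambda|^{m\nu}|\lambda^m-\mu|=0$, and otherwise as $\infty$ where $|\mu|\ge1$. The quantity $\rho$ is the two-level convergence factor of [4, 5]. We have

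$$
\underline\rho(\Psi)\le\rho(\Psi),\qquad \|\mathcal E\|\le\rho(\Psi). \tag{5}
$$

The second inequality follows by expanding the inverse in (2) as a finite geometric series. In both inequalities, $\omega=0$ is covered by continuity.

The right-hand side of (3) tends to $\underline\rho(\Psi)^k$ as $n_x\to\infty$. Lower bounds on $\underline\rho$ therefore also apply on finite time intervals, until MGRIT terminates exactly.

## 3 Fine- and coarse-grid operators

### 3.1 Method-of-lines discretizations

Let $\Phi=R_{\rm f}(-cL)$. Here $L$ is a difference matrix with symbol $\hat L$, and $R_{\rm f}$ is the stability function of a consistent explicit or implicit Runge–Kutta method. The following strict form of stability is assumed throughout.

**Assumption 1.** $|\lambda(\omega)|<1$ for $0<|\omega|\le\pi$.

Near $\omega=0$ we can write

$$
\lambda(\omega)=e^{-\mathrm i\phi(\omega)-g(\omega)},\qquad \phi(\omega)=c\omega+O(\omega^3),\qquad g(\omega)=b\omega^\sigma+O(\omega^{\sigma+2}). \tag{6}
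$$

The functions $\phi$ and $g$ are real analytic, $\phi$ is odd, $g$ is even, $b>0$, and $\sigma\ge2$ is even.

**Definition 1 (Dispersive and dissipative schemes).** The scheme is *dispersive* if $\phi(\omega)=c\omega+a\omega^r+O(\omega^{r+2})$ with $a\ne0$ and $3\le r<\sigma$. Otherwise $\phi(\omega)=c\omega+O(\omega^{\sigma+1})$, and the scheme is *dissipative*.

The schemes of [4] combine a Runge–Kutta method of order $p$ with the upwind formula U$p$. This formula differentiates the interpolant on $p+1$ consecutive points, of which $\ell=\lfloor p/2\rfloor+1$ lie strictly upwind. The error constants are defined by

$$
\hat L=\mathrm i\omega-\hat e_{\rm FD}(\mathrm i\omega)^{p+1}+O(\omega^{p+2}),\qquad R_{\rm f}(z)=e^z+\hat e_{\rm RK}z^{p+1}+O(z^{p+2}).
$$

Consequently

$$
\log\lambda=-\mathrm ic\omega+\beta(\mathrm i\omega)^{p+1}+O(\omega^{p+2}),\qquad \beta=c\,\hat e_{\rm FD}+(-c)^{p+1}\hat e_{\rm RK}. \tag{7}
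$$

Suppose $\beta\neq0$. For odd $p$ the scheme is dissipative, with $\sigma=p+1$ and $b=|\beta|$. For even $p$ it is dispersive, with $r=p+1$ and $|a|=|\beta|$.

**Lemma 1 (Upwind schemes).** *For U$p$, $\operatorname{Re}\hat L(\omega)>0$ when $0<|\omega|\le\pi$. If $R_{\rm f}$ is A-stable and of order $p$, then Assumption 1 holds for every $c>0$, with $\sigma=p+1$ for odd $p$ and $\sigma=p+2$ for even $p$.*

*Proof.* The function $\operatorname{Re}\hat L$ is a cosine polynomial of degree $\ell$ that vanishes to order $2\ell$ at $0$. It therefore equals $C(1-\cos\omega)^\ell$. By Lagrange's formula, the weight of the leftmost stencil point has sign $(-1)^\ell$, so $C>0$.

The maximum principle gives $|R_{\rm f}|<1$ in the open left half-plane, which yields Assumption 1. As $x+\mathrm iy\to0$,

$$
\log|R_{\rm f}(x+\mathrm iy)|=\log|R_{\rm f}(\mathrm iy)|+x(1+o(1))\le x(1+o(1)).
$$

Hence $\sigma\le2\ell$. The reverse inequality follows from (7). ∎

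### 3.2 Coarse-grid operators of degree $d$

Fix a difference matrix $\Lambda$ with symbol $\hat\Lambda$, not necessarily equal to $L$. Let $\mathcal R_d$ be the set of operators $R(\Lambda)$, where $R$ is a real rational function whose numerator and denominator have degree at most $d$ and which has no pole on $\hat\Lambda([-\pi,\pi])$. Let

$$
\mathcal S_d=\{S^j\Psi_0:\ j\in\mathbb Z,\ \Psi_0\in\mathcal R_d\}.
$$

Both $R$ and $j$ may depend arbitrarily on $m$, $c$ and $\nu$.

The class $\mathcal R_d$ contains every $d$-stage Runge–Kutta method applied to $\Lambda$. With $\Lambda=I-S$ it contains all quotients of banded circulants whose bandwidths total at most $d$. In particular, the corrected implicit operators of [4, Rem. 2] lie in $\mathcal R_d$, and the modified semi-Lagrangian operators of [4] lie in $\mathcal S_d$, with $d$ independent of $m$.

We treat two cases together, with the following notation.

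| Case | Fine-grid scheme | Class $\mathcal C_d$ | $\Theta(\omega)$ | $\gamma$ | $A$ |
|---|---|---|---|---|---|
| Eulerian | any | $\mathcal R_d$, so $j=0$ | $\lvert\phi(\omega)\rvert$ | $1$ | $c$ |
| Shifted | dispersive | $\mathcal S_d$ | $\lvert\phi(\omega)-2\phi(\omega/2)\rvert$ | $r$ | $(1-2^{1-r})\lvert a\rvert$ |

In both cases $\Theta(\omega)\sim A\omega^\gamma$ as $\omega\downarrow0$, and $\gamma<\sigma$. Set

$$
\epsilon=m^{-1/\sigma},\qquad N=m^{1-\gamma/\sigma},\qquad
\rho_*(\kappa)=\exp\!\Big(-(\nu+1)\,b\,(\pi\kappa/A)^{\sigma/\gamma}\Big). \tag{8}
$$

For fixed $c$ and $B>0$, (6) gives, as $m\to\infty$,

$$
\frac{m\Theta(\epsilon B)}{N}\to AB^\gamma,\qquad \min_{|\omega|\le\epsilon B}|\lambda(\omega)|^m\to e^{-bB^\sigma}. \tag{9}
$$

Thus $\epsilon$ measures the band of modes that survive $m$ fine steps. The number $N$ measures the phase that $\Psi$ must follow across this band.

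## 4 On the inadequacy of low-degree coarse-grid operators

### 4.1 Direct coarse-grid operators

We begin with two elementary complements to (1). The even-order case was anticipated in a footnote to [4, Thm. 1]. Part (b) is related to the analysis with an exact fine propagator in [10].

**Proposition 1 (Divergence of direct operators).** *Let $\Psi=R_{\rm c}(-mc\Lambda)$, where $R_{\rm c}$ is a fixed stability function.*

*(a) Suppose that $L=\Lambda$ is U$p$ with $p$ even, that both Runge–Kutta methods have order $p$, and that $\hat e_{\rm RK}^{\rm(fine)}\ne m^p\hat e_{\rm RK}^{\rm(coarse)}$. Then $\rho(\Psi)=\infty$.*

*(b) For any orders, there are $\delta>0$ and $m_0$, independent of $m$ and $c$, such that $\underline\rho(\Psi)\ge1+\delta$ whenever $\min(m,mc)\ge m_0$.*

*Proof.* (a) Apply (7) on both grids. As $\omega\to0$, the difference $|\lambda^m-\mu|$ has exact order $|\omega|^{p+1}$. Since $(\mathrm i\omega)^{p+1}$ is imaginary, $1-|\mu|=O(\omega^{p+2})$.

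(b) The argument of $R_{\rm c}(-\mathrm iy)$ converges as $y\to\infty$. Hence $e^{\mathrm iy}R_{\rm c}(-\mathrm iy)=-2\delta$ for some $y>0$ and $\delta>0$. At $\omega=y/(mc)$ we have $\lambda^m\to e^{-\mathrm iy}$ and $\mu\to R_{\rm c}(-\mathrm iy)$ as $\min(m,mc)\to\infty$. Therefore $|\lambda|^{m\nu}|\lambda^m-\mu|\to1+2\delta$. ∎

### 4.2 Arbitrary rational coarse-grid operators

The next bound is not asymptotic. It holds for every $m$, $c$, $\nu$ and $d$ that meet its hypothesis.

**Theorem 1.** *Consider either case of Section 3.2. Let $\omega_*\in(0,\pi]$ be such that $\lambda$ and $\hat\Lambda'$ have no zeros on $[-\omega_*,\omega_*]$, and continue $\phi$ to this interval. Let*

$$
K(\omega_*)=\int_{-\omega_*}^{\omega_*}\big|\operatorname{Im}(\hat\Lambda''/\hat\Lambda')\big|\,d\omega .
$$

*If*

$$
m\,\Theta(\omega_*)\ge d\,\big(\pi+K(\omega_*)\big)+\tfrac{3\pi}{2}, \tag{10}
$$

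*then every $\Psi\in\mathcal C_d$ satisfies*

$$
\rho(\Psi)\ge\underline\rho(\Psi)\ge\min_{|\omega|\le\omega_*}|\lambda(\omega)|^{m(\nu+1)}. \tag{11}
$$

*Proof.* Suppose that (11) fails for $\Psi=S^jR(\Lambda)$. Then $|\lambda^m-\mu|<|\lambda|^m$ on $[-\omega_*,\omega_*]$, so $\operatorname{Re}(\mu/\lambda^m)>0$ there. The function

$$
\vartheta(\omega)=\operatorname{Arg}(\mu/\lambda^m)-m\phi(\omega)+j\omega
$$

is therefore a continuous argument of $R(\hat\Lambda(\omega))$. It is odd, and its first term is less than $\pi/2$ in modulus.

Let $V$ be the total variation of $\vartheta$ on $[-\omega_*,\omega_*]$. Then

$$
V\ge2|\vartheta(\omega_*)|\qquad\text{and}\qquad V\ge2|\vartheta(\omega_*)-2\vartheta(\omega_*/2)|.
$$

Use the first inequality in the Eulerian case. Use the second in the shifted case, where the term $j\omega$ cancels. In both cases,

$$
V>2m\Theta(\omega_*)-3\pi. \tag{12}
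$$

Now let $z_0$ be a zero or pole of $R$. It does not lie on the arc $\hat\Lambda([-\omega_*,\omega_*])$. For $\theta\in[0,\pi)$, Rolle's theorem shows that $\operatorname{Im}(e^{-\mathrm i\theta}(\hat\Lambda-z_0))$ has at most one more zero than $\operatorname{Im}(e^{-\mathrm i\theta}\hat\Lambda')$. Integrated over $\theta$, these two zero counts give the total variations of $\arg(\hat\Lambda-z_0)$ and $\arg\hat\Lambda'$, respectively. So the variation of $\arg(\hat\Lambda-z_0)$ is at most $\pi+K(\omega_*)$; this is Radon's inequality.

Summing over at most $2d$ zeros and poles gives $V\le2d(\pi+K(\omega_*))$. This contradicts (10) and (12). ∎

**Corollary 1.** *Fix $c$ and consider either case.*

*(a) There is a constant $C$, depending only on $\Phi$ and $\Lambda$, such that for all $m,d,\nu$ and all $\Psi\in\mathcal C_d$,*

$$
\underline\rho(\Psi)\ge1-C(\nu+1)(d+1)^{\sigma/\gamma}\,m^{1-\sigma/\gamma}.
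$$

*(b) If $\nu$ is fixed, $m\to\infty$ and $d/N\to\kappa\in[0,\infty)$, then $\liminf_m\inf_{\Psi\in\mathcal C_d}\underline\rho(\Psi)\ge\rho_*(\kappa)$.*

*Proof.* (a) Choose $\omega_1>0$ so that on $[0,\omega_1]$ the functions $\lambda$ and $\hat\Lambda'$ do not vanish, $K\le\pi$, $\Theta\ge A\omega^\gamma/2$ and $g\le2b\omega^\sigma$. Put $\omega_*=(4\pi(d+1)/(Am))^{1/\gamma}$.

If $\omega_*\le\omega_1$, then (10) holds and (11) gives $\underline\rho\ge1-2(\nu+1)bm\omega_*^\sigma$. Otherwise $(d+1)/m$ is bounded below, and the claimed bound is negative for $C$ large enough.

(b) Take $B$ with $AB^\gamma/\pi>\kappa$ and set $\omega_*=\epsilon B$. By (9) and $K(\omega_*)\to0$, condition (10) holds for large $m$. The right-hand side of (11) tends to $e^{-(\nu+1)bB^\sigma}$. Now let $AB^\gamma/\pi\downarrow\kappa$. ∎

For odd $p$ with $\beta\neq0$, part (a) gives $\rho\ge1-O(m^{-p})$ for every Eulerian operator of bounded degree. The rate in (1) thus persists whatever the coefficients, order or spatial discretization on the coarse grid. For even $p$ with $\beta\ne0$ and $\sigma=p+2$, it gives $\rho\ge1-O(m^{-1/(p+1)})$ for every modified semi-Lagrangian operator of bounded degree.

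### 4.3 Non-circulant coarse-grid operators

Let $P$ be the coordinate projection onto the mesh points $J=\{1,\dots,\lfloor n_x/2\rfloor\}$, and let $Q=I-P$. Define

$$
\operatorname{rk}(\Psi)=\operatorname{rank}(Q\Psi P).
$$

This counts the numbers that $\Psi$ passes from one half of the mesh to the other. It obeys the familiar rules for quasiseparable matrices [7]:

- It is subadditive under sums and products, since $Q\Psi_1\Psi_2P=(Q\Psi_1P)\Psi_2P+Q\Psi_1(Q\Psi_2P)$.
- It is unchanged by inversion, since $\operatorname{rk}(\Psi)=\dim U-\dim(U\cap\Psi^{-1}U)$ with $U=\operatorname{range}P$.
- For a periodic band matrix, it is at most the sum of the lower and upper bandwidths.

Hence any operator assembled from a bounded number of banded products and solves, with bounded bandwidths, has bounded $\operatorname{rk}$. Its coefficients may vary arbitrarily in space. Factoring $R$ into Möbius functions also shows that

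$$
\operatorname{rk}(R(\Lambda))\le d\qquad\text{for }\Lambda=I-S\text{ and }\deg R\le d. \tag{13}
$$

**Theorem 2.** *Consider either case. Fix $c$, $\nu$ and $C_0$. Let $m\to\infty$ with $d/N\to\kappa\in[0,\infty)$, $n_x\ge4cm$ and $n>\nu+1$. For each $m$, let $\Psi=S^j\Psi_0$, where $\Psi_0$ is any matrix with*

$$
\|\Psi_0\|\le C_0,\qquad\operatorname{rk}(\Psi_0)\le d,
$$

*and where $j=0$ in the Eulerian case. Then*

$$
\liminf_{m\to\infty}\|\mathcal E\|\ge\liminf_{m\to\infty}\|(\Phi^m-\Psi)\Phi^{m\nu}\|\ge\rho_*(\kappa).
$$

*Proof.* See Appendix A. ∎

## 5 Coarse-grid operators with optimal convergence factor

In this section $c$ and $\nu$ are fixed, and we assume

$$
\hat\Lambda(\omega)\ne0\qquad\text{for }0<|\omega|\le\pi. \tag{14}
$$

By Lemma 1, every U$p$ satisfies (14).

### 5.1 Approximating the ideal coarse-grid operator

A coarse-grid operator need not approximate $\Phi^m$ on all modes. It is enough to approximate a filtered version.

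**Lemma 2 (Filtered ideal operator).** *Suppose $|\mu-\chi\lambda^m|\le\delta(1-|\lambda|^m)$ on $[-\pi,\pi]$, where $\delta<1$ and $\chi$ takes values in $[0,1]$. Then $\|\Psi\|\le1$ and*

$$
\rho(\Psi)\le\frac{\delta+\sup_{\{\chi<1\}}|\lambda|^{m(\nu+1)}}{1-\delta},
$$

*where an empty supremum is $0$.*

*Proof.* Put $t=|\lambda|^m$, so that $1-\chi t\ge\max(1-t,1-\chi)$. Then $1-|\mu|\ge(1-\delta)(1-\chi t)$ and $|\lambda^m-\mu|\le(1-\chi)t+\delta(1-t)$. Insert these bounds in (4). ∎

We rescale the frequency by $\omega=\epsilon x$ and define

$$
X_m=[-\pi/\epsilon,\pi/\epsilon],\quad Y_m(z)=\frac{\hat\Lambda(\epsilon z)}{\mathrm i\epsilon},\quad \Omega(y)=\frac{y^\sigma}{1+y^\sigma},\quad \varpi(x)=\min(1,x^\sigma).
$$

Call a function $F$ *symmetric* if $F(-\bar z)=\overline{F(z)}$. Note that $Y_m(-\bar z)=-\overline{Y_m(z)}$.

We have $Y_m(z)\to z$ locally uniformly in $\mathbb C$. By (14), $c_1|x|\le|Y_m(x)|\le c_1^{-1}|x|$ on $X_m$ for some $c_1>0$. Treating bounded and large $|x|$ separately, we obtain

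$$
\sup_{x\in X_m}|T(Y_m(x))-T(x)|\to0\quad\text{for every rational $T$ bounded on }\mathbb R. \tag{15}
$$

Assumption 1 and (6) give $|\lambda(\epsilon x)|^m\le e^{-b'x^\sigma}$ on $X_m$ for some $b'>0$. Thus, for large $m$ and $x\in X_m$,

$$
|\Omega(Y_m(x))|\le C_1\varpi(x),\qquad \varpi(x)\le C_2\big(1-|\lambda(\epsilon x)|^m\big). \tag{16}
$$

The next lemma says that one degree per wavelength suffices.

**Lemma 3 (Rational approximation of oscillatory symbols).** *Let $f$ be a nonconstant real polynomial. Let $f_m$ be holomorphic on discs exhausting $\mathbb C$, with $f_m\to f$ locally uniformly. Suppose $F_m=e^{-\mathrm iNf_m}$ is symmetric and $|F_m|\le1$ at real points. Let $\chi:\mathbb R\to[0,1]$ be smooth, even and supported in $(-B,B)$, and let it equal $1$ near $0$ and near every zero of $f'$ in $[-B,B]$.*

*Then, for every $\eta>0$ and all large $m$, there is a symmetric rational function $R_m$ with*

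$$
\deg R_m\le N\Big(\frac1{2\pi}\int_{-B}^B|f'|\,dx+\eta\Big),\qquad
|R_m(Y_m(x))-\chi(x)F_m(x)|\le\eta\,\varpi(x)\quad\text{on }X_m.
$$

*Proof.* See Appendix B. ∎

### 5.2 The optimal convergence factor

**Theorem 3.** *Suppose Assumption 1 and (14) hold. Fix $c$ and $\nu$, and let $m\to\infty$ with $d/N\to\kappa\in(0,\infty)$. In both the Eulerian and the shifted case,*

$$
\lim_{m\to\infty}\ \inf_{\Psi\in\mathcal C_d}\rho(\Psi)=\rho_*(\kappa).
$$

*If also $n_x\ge4cm$ and $n>\nu+1$, then the infimum of $\|\mathcal E\|$ over all operators admitted in Theorem 2 with $C_0=1$ has the same limit.*

*Proof.* The lower bounds are Corollary 1(b) and Theorem 2. For the upper bound, fix $B$ with $AB^\gamma/\pi<\kappa$ and fix $B_0\in(B/2,B)$. Let $\chi$ be a smooth even cutoff that is supported in $(-B,B)$ and equals $1$ on $[-B_0,B_0]$. Define

$$
F_m(z)=e^{\mathrm ij\epsilon z}\lambda(\epsilon z)^m=e^{-\mathrm iNf_m(z)},\qquad
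Nf_m(z)=m\phi(\epsilon z)-j\epsilon z-\mathrm i\,m\,g(\epsilon z).
$$

The term $mg(\epsilon z)$ is locally bounded, so it does not affect the limit of $f_m$.

In the Eulerian case, $j=0$ and $f_m\to f(z)=cz$. In the shifted case, take $\tau=ra(B/2)^{r-1}$ and $j=\lfloor mc+\tau N/\epsilon\rfloor$. Then $f_m\to f(z)=az^r-\tau z$, and the real zeros of $f'$ are $\pm B/2$. In both cases,

$$
\frac1{2\pi}\int_{-B}^B|f'|\,dx=\frac{AB^\gamma}{\pi}<\kappa.
$$

For small $\eta$ and large $m$, Lemma 3 therefore gives a function $R_m$ of degree at most $d$.

Put $R(\zeta)=R_m(\zeta/(\mathrm i\epsilon))$. Symmetry makes $R$ real, and the error bound excludes poles on $\hat\Lambda([-\pi,\pi])$. Hence $\Psi=S^jR(\Lambda)\in\mathcal C_d$. By (16), its symbol satisfies

$$
|\mu(\omega)-\chi(\omega/\epsilon)\lambda(\omega)^m|\le C_2\eta\,(1-|\lambda(\omega)|^m).
$$

Moreover, $\sup_{\epsilon B_0\le|\omega|\le\pi}|\lambda|^m\to e^{-bB_0^\sigma}$, by (6) and the bound $|\lambda(\epsilon x)|^m\le e^{-b'x^\sigma}$. Lemma 2 gives $\|\Psi\|\le1$ and

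$$
\limsup_{m\to\infty}\rho(\Psi)\le\frac{C_2\eta+e^{-(\nu+1)bB_0^\sigma}}{1-C_2\eta}.
$$

Let $\eta\downarrow0$, then $B_0\uparrow B$, then $AB^\gamma/\pi\uparrow\kappa$. This proves the first claim.

For the second claim, use the same construction with $\Lambda=I-S$, and apply (5) and (13). ∎

The classes $\mathcal C_d$ are nested, and $\rho_*$ is continuous and strictly decreasing. So Theorem 3 can be inverted.

**Corollary 2 (Minimal degree).** *Under the same assumptions, fix $\rho_0\in(0,1)$. As $m\to\infty$, the least $d$ for which some $\Psi\in\mathcal C_d$ has $\rho(\Psi)\le\rho_0$ is asymptotic to*

$$
\frac A\pi\left(\frac{\log(1/\rho_0)}{(\nu+1)\,b}\right)^{\gamma/\sigma}m^{1-\gamma/\sigma}.
$$

For example, implicit Euler with U1 has $\sigma=2$ and $b=c(1+c)/2$. With $c=1$ and FCF-relaxation, the least Eulerian degree giving $\rho\le1/2$ is asymptotic to $\pi^{-1}\sqrt{m\log(2)/2}\approx0.187\sqrt m$.

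**Remark 1 (Runge–Kutta form).** In the Eulerian construction, $\mu-\lambda^m=O(\omega^2)$, so $\tilde R(z)=R(-z/(mc))=1+z+O(z^2)$. A companion-matrix realization and a change of basis give $(\tilde R(z)-1)/z=\boldsymbol b^\top(I-z\boldsymbol A)^{-1}\boldsymbol 1$ in dimension at most $d$. Hence $\Psi$ is one step of a consistent implicit Runge–Kutta method with at most $d$ stages, and Corollary 2 also gives the minimal number of stages. The method is stable on the given problem. We do not claim that it is A-stable.

### 5.3 Dissipative discretizations with a shift

One combination remains, and for it the degree need not grow.

**Proposition 2.** *Suppose the fine-grid scheme is dissipative and (14) holds. For every $\rho_0>0$ there is a degree $d$ such that, for all large $m$, some $\Psi\in\mathcal S_d$ has $\rho(\Psi)\le\rho_0$.*

*Proof.* Take $j=\lfloor mc\rfloor$. Then $F_m(z)=e^{\mathrm ij\epsilon z}\lambda(\epsilon z)^m\to e^{-bz^\sigma}$ locally uniformly in $\mathbb C$. Let $\Pi_m$ be the principal part at $0$ of $(F_m\circ Y_m^{-1})/\Omega$. It is symmetric, and its coefficients converge to those of $y^{-\sigma}$. Uniformly on $X_m$,

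$$
\frac{F_m(x)}{\Omega(Y_m(x))}-\Pi_m(Y_m(x))\to H(x):=(1+x^{-\sigma})e^{-bx^\sigma}-x^{-\sigma}.
$$

Near $0$ this follows from the maximum principle. For large $|x|$ it follows from $|F_m|\le e^{-b'x^\sigma}$ and $|Y_m|\ge c_1|x|$.

The function $H$ is continuous and vanishes at infinity. By the Stone–Weierstrass theorem, there is a symmetric rational $T$ with $\sup_{\mathbb R}|T-H|<\eta$. Then $R_m=\Omega\,(\Pi_m+T)$ has degree bounded independently of $m$. By (15) and (16),

$$
|R_m(Y_m)-F_m|\le2C_1C_2\eta\,(1-|\lambda|^m)
$$

for large $m$. Define $\Psi$ as in the proof of Theorem 3, and apply Lemma 2 with $\chi\equiv1$ and $\eta$ small. ∎

Corollary 1 and Proposition 2 show that shifted operators of bounded degree can keep $\rho$ bounded away from one as $m\to\infty$ if and only if the fine-grid scheme is dissipative. Proposition 2 is an existence statement, and does not analyze the particular operator of [4].

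## 6 Conclusions and future outlook

For strictly stable method-of-lines discretizations of periodic, constant-wave-speed advection, we have found the optimal two-level MGRIT convergence factor at a given coarse-grid degree, in the limit of large $m$ at fixed CFL number. The answer depends only on $\nu$ and on the leading phase and dissipation terms of the fine-grid scheme. Giving up translation invariance does not improve the optimal norm of one iteration. The required degree is $o(m)$, so the bounds leave room for parallel speed-up.

Several questions remain. Our construction contains a Stone–Weierstrass step, so it gives no rate of approach to the limit and no practical recipe at moderate $m$. For non-circulant operators, Theorem 2 bounds $\|\mathcal E\|$ but not the norms of its powers. Variable wave speeds and multilevel cycles are not treated, although the rank argument may be a useful starting point for the former.

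## Appendix A. Proof of Theorem 2: Non-circulant coarse-grid operators

The first inequality is (3). For the second, we construct more than $d$ weakly damped wave packets that leave $J$. Some combination of them is then missed by $\Psi_0$.

Fix $B$ with $\kappa':=AB^\gamma/\pi>\kappa$, and put $\omega_*=\epsilon B$. Let $F=S^{-j}\Phi^m$, with symbol $\hat F$. Define

$$
D(\omega)=m\phi'(\omega)-j,\qquad\langle t\rangle=\operatorname{dist}(t,n_x\mathbb Z).
$$

On $|\omega|\le2\omega_*$, in both cases,

$$
|D'|=O(N/\epsilon^2),\qquad m|g'|=O(1/\epsilon). \tag{17}
$$

All estimates below are uniform in $j$ and $n_x$.

**Step 1: Total displacement.** For large $m$,

$$
\frac1{2\pi}\int_{-\omega_*}^{\omega_*}\langle D\rangle\,d\omega\ge\frac{m\Theta(\omega_*)}{\pi}=(\kappa'+o(1))N. \tag{18}
$$

In the Eulerian case $0<D\le2mc\le n_x/2$ on this interval, so equality holds.

In the shifted case $D$ is even, and its oscillation on the interval is $O(N/\epsilon)=o(m)$, which is below $n_x/2$. Therefore

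$$
\langle D(\omega)\rangle+\langle D(\omega+\omega_*/2)\rangle\ge|D(\omega+\omega_*/2)-D(\omega)|\qquad\text{for }0\le\omega\le\omega_*/2.
$$

Integration over $[0,\omega_*/2]$ gives (18).

**Step 2: Wave packets.** Put $s=\lceil n_x\epsilon N^{-2/3}\rceil$ and $\Delta=n_x/s$. Since $n_x\epsilon\ge4cN$, the length $2\pi/\Delta$ has exact order $\epsilon N^{-2/3}$.

Cover $[-\omega_*,\omega_*]$ by $O(N^{2/3})$ adjacent half-open cells of this length. Each cell $C$ contains $s$ mesh frequencies and lies in $|\omega|\le\omega_*(1+o(1))$. Let $\omega_C$ be its midpoint. For real $y$ define the unit vector

$$
(\boldsymbol u_{C,y})_l=(sn_x)^{-1/2}\sum_{\omega\in C\cap 2\pi\mathbb Z/n_x}e^{\mathrm i\omega(l-y)}.
$$

As $C$ ranges over the cells and $y$ over $\Delta\mathbb Z$ modulo $n_x$, these vectors are orthonormal.

Summing the geometric series gives $|(\boldsymbol u_{C,y})_l|^2\le\Delta/(4\langle l-y\rangle^2)$. So the entries with $\langle l-y\rangle\ge N^{1/6}\Delta$ have total squared mass $O(N^{-1/6})$.

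By (17), uniformly for $\omega\in C$,

$$
\hat F(\omega)=\hat F(\omega_C)\,e^{-\mathrm iD(\omega_C)(\omega-\omega_C)}\big(1+O(N^{-1/3})\big).
$$

Hence $F\boldsymbol u_{C,y}$ is within $O(N^{-1/3})$ of a multiple of $\boldsymbol u_{C,y+D(\omega_C)}$, and the multiplier has modulus at most one.

**Step 3: Packets that leave $J$.** Measure distances periodically. Call a packet with $y\in\Delta\mathbb Z$ *outgoing* if $y$ is at distance at least $N^{1/6}\Delta$ from $J^c$ and $y+D(\omega_C)$ is at distance at least $N^{1/6}\Delta$ from $J$. By Step 2, the form

$$
q(\boldsymbol u)=\|Q\boldsymbol u\|^2+\|PF\boldsymbol u\|^2
$$

is $O(N^{-1/6})$ on each outgoing packet.

For a given cell, the two distance conditions hold on an arc of length at least $\langle D(\omega_C)\rangle-O(N^{1/6}\Delta)$. The number $M$ of outgoing packets therefore satisfies

$$
M\ge\sum_C\Big(\frac{\langle D(\omega_C)\rangle}{\Delta}-O(N^{1/6})\Big)
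\ge\frac1{2\pi}\int_{-\omega_*}^{\omega_*}\langle D\rangle\,d\omega-O(N^{5/6}).
$$

The error in replacing the sum by the integral is $O(N^{1/3})$, by (17). From (18) and $\kappa'>\kappa$ we get $M>d$ and $M/(M-d)=O(1)$ for large $m$.

**Step 4: The rank constraint.** Let $W$ be the span of the outgoing packets, and let $W_0=W\cap\ker(Q\Psi_0P)$. Then $\dim W_0\ge M-d$. The trace of the nonnegative form $q$ on $W_0$ is at most its trace on $W$, which is $O(MN^{-1/6})$. So some unit vector $\boldsymbol u\in W_0$ has $q(\boldsymbol u)=O(N^{-1/6})$.

Since $Q\Psi_0\boldsymbol u=Q\Psi_0Q\boldsymbol u$,

$$
\|(\Phi^m-\Psi)\boldsymbol u\|=\|(F-\Psi_0)\boldsymbol u\|\ge\|QF\boldsymbol u\|-C_0\|Q\boldsymbol u\|\ge\|F\boldsymbol u\|-o(1).
$$

The vector $\boldsymbol u$ contains only frequencies with $|\omega|\le\omega_*(1+o(1))$. By (9), $\|F\boldsymbol u\|\ge e^{-bB^\sigma}-o(1)$, and $\boldsymbol u=\Phi^{m\nu}\boldsymbol v$ for some $\boldsymbol v$ with $\|\boldsymbol v\|\le e^{\nu bB^\sigma}+o(1)$. Therefore

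$$
\|(\Phi^m-\Psi)\Phi^{m\nu}\|\ge e^{-(\nu+1)bB^\sigma}-o(1).
$$

Letting $\kappa'\downarrow\kappa$ completes the proof. ∎

## Appendix B. Proof of Lemma 3: Rational approximation of oscillatory symbols

We pass to a Möbius transform of $F_m$ that has about one pole per wavelength. After these poles are subtracted, the remainder converges, and can be approximated with bounded degree.

**Step 1: The transform.** Fix $w\ge4$ so large that $(1-\chi)/(w-1)\le\eta\varpi/2$ on $\mathbb R$. This is possible because $\chi=1$ near $0$. Define

$$
G_m=\frac{F_m}{1-F_m/w}=\Gamma(Nf_m),\qquad\Gamma(u)=\frac1{e^{\mathrm iu}-1/w}.
$$

The function $G_m$ is symmetric, and $|G_m|\le4/3$ at real points.

Let $\mathcal B_t=\{|\operatorname{Re}z|\le B,\ |\operatorname{Im}z|\le t\}$. For real $u$, let $n_t(u)$ count the solutions of $f(z)=u$ in $\mathcal B_t$, with multiplicity. As $t\downarrow0$, dominated convergence gives

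$$
\int n_t\,du\to\int n_0\,du=\int_{-B}^B|f'|\,dx.
$$

Fix $t>0$ such that $\int n_t\,du\le\int_{-B}^B|f'|\,dx+\eta$ and all zeros of $f'$ in $\mathcal B:=\mathcal B_t$ are real.

**Step 2: The number of poles.** The poles of $G_m$ are the solutions of

$$
f_m(z)=(2\pi k+\mathrm i\log w)/N,\qquad k\in\mathbb Z.
$$

For real $u$, let $n^{(m)}(u)$ count the solutions in $\mathcal B$ for $k=\lfloor Nu/(2\pi)\rfloor$. The total number of poles in $\mathcal B$ is then $\frac N{2\pi}\int n^{(m)}\,du$.

Hurwitz's theorem gives $\limsup_m n^{(m)}(u)\le n_t(u)$. For large $m$, the functions $n^{(m)}$ vanish outside a fixed interval. They are also bounded by $\deg f$, by Rouché's theorem on a large circle. The reverse Fatou lemma now shows that, for large $m$, the number of poles in $\mathcal B$, with multiplicity, is at most

$$
N\Big(\frac1{2\pi}\int_{-B}^B|f'|\,dx+\frac\eta2\Big). \tag{19}
$$

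**Step 3: An almost analytic cutoff.** Let $\xi$ be a real, smooth, even function that is supported in $(-t,t)$ and equals $1$ near $0$. Put

$$
\psi(x+\mathrm iy)=\big(\chi(x)+\mathrm iy\chi'(x)\big)\xi(y).
$$

Then $\psi$ is symmetric, is supported in the interior of $\mathcal B$, and equals $\chi$ on $\mathbb R$. Also,

$$
\bar\partial\psi=\tfrac{\mathrm i}2\big(y\chi''\xi+(\chi+\mathrm iy\chi')\xi'\big),\qquad\text{so}\qquad|\bar\partial\psi(z)|\le C|\operatorname{Im}z|. \tag{20}
$$

We have $\psi=1$ near $0$ and near the zeros of $f'$ in $\mathcal B$. The compact set $\mathcal K=\operatorname{supp}\bar\partial\psi$ avoids these points. For large $m$, every multiple pole of $G_m$ in $\mathcal B$ lies where $\psi$ is locally equal to $1$.

**Step 4: Subtracting the poles.** For large $m$, $Y_m$ is univalent on a disc containing $\mathcal B$, and for some $c_2>0$,

$$
|Y_m(x)-Y_m(z)|\ge c_2|x-z|\qquad(x\in X_m,\ z\in\mathcal B). \tag{21}
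$$

For bounded $x$, the quotient $(Y_m(x)-Y_m(z))/(x-z)$ in fact tends uniformly to $1$. For large $|x|$, (21) follows from $|Y_m(x)|\ge c_1|x|$.

Let $h_m=G_m/\Omega(Y_m)=G_m(1+Y_m^{-\sigma})$. Its poles in $\mathcal B$ are among those of $G_m$, together with a pole of order $\sigma$ at $0$. Define the symmetric rational function

$$
\Pi_m=\sum_{\zeta}\psi(\zeta)\cdot\big[\text{principal part of }h_m\circ Y_m^{-1}\text{ at }Y_m(\zeta)\big],
$$

where $\zeta$ runs over the poles of $h_m$ in $\mathcal B$.

Extend $(\psi h_m)\circ Y_m^{-1}$ by zero outside $Y_m(\mathcal B)$, and subtract $\Pi_m$. At each pole, either $\psi$ is locally equal to $1$ or the pole is simple. So the difference is locally bounded, and its distributional $\bar\partial$-derivative has no point masses. That derivative is $(h_m\circ Y_m^{-1})\,\bar\partial(\psi\circ Y_m^{-1})$.

The difference also vanishes at infinity. By Weyl's lemma and Liouville's theorem, it equals the Cauchy transform of its $\bar\partial$-derivative. Both functions are continuous near $Y_m(x)$ for $x\in X_m\setminus\{0\}$. Changing variables and using (21), we obtain for these $x$

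$$
\chi(x)h_m(x)-\Pi_m(Y_m(x))=H_m(x):=\frac1\pi\int_{\mathcal K}G_m(z)\,k_m(x,z)\,d^2z, \tag{22}
$$

where

$$
k_m(x,z)=\frac{(1+Y_m(z)^{-\sigma})\,Y_m'(z)\,\bar\partial\psi(z)}{Y_m(x)-Y_m(z)}.
$$

**Step 5: Convergence of the remainder.** By (20) and (21), the kernels $k_m$ are uniformly bounded on $X_m\times(\mathcal K\setminus\mathbb R)$. They converge uniformly there to

$$
k(x,z)=\frac{(1+z^{-\sigma})\,\bar\partial\psi(z)}{x-z}.
$$

For bounded $x$ this follows from the observation after (21). For large $|x|$, both kernels are $O(1/|x|)$.

Next, $G_m\to G$ almost everywhere on $\mathcal K$, where $G=-w$ on $\{\operatorname{Im}f>0\}$ and $G=0$ elsewhere. To obtain convergence in $L^1$, cover $\mathcal K$ by finitely many discs $U$ on which, for large $m$, $f_m$ is univalent and $|f_m'|$ is bounded below. The function $\Gamma$ is $2\pi$-periodic, has only simple poles, and is bounded for large $|\operatorname{Im}u|$. The substitution $u=Nf_m(z)$ thus gives

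$$
\int_U|G_m|^{3/2}\,d^2z\le\frac{C}{N^2}\int_{|u|\le CN}|\Gamma(u)|^{3/2}\,d^2u=O(1).
$$

By Vitali's theorem, $G_m\to G$ in $L^1(\mathcal K)$. Consequently

$$
\sup_{X_m}|H_m-H|\to0,\qquad H(x)=\frac1\pi\int_{\mathcal K}G(z)\,k(x,z)\,d^2z.
$$

The function $H$ is the Cauchy transform of a bounded, compactly supported function. So it is continuous and vanishes at infinity. By (22), $H(-x)=\overline{H(x)}$.

**Step 6: The approximant.** Choose $\eta'>0$ with $8C_1\eta'\le\min(\eta/2,1)$. Polynomials in $1/(x\pm\mathrm i)$ are dense in $C(\mathbb R\cup\{\infty\})$. Hence there is a rational function $T$, independent of $m$, with $\sup_{\mathbb R}|T-H|\le\eta'$. Replacing $T(y)$ by $(T(y)+\overline{T(-\bar y)})/2$ makes it symmetric. Set

$$
\tilde G_m=\Omega\,(\Pi_m+T),\qquad R_m=\frac{\tilde G_m}{1+\tilde G_m/w}.
$$

Both functions are symmetric. The degree of $R_m$ exceeds the bound (19) by at most $2\sigma+\deg T$. Since $N\to\infty$, this proves the degree bound.

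By (15), (16) and (22), for large $m$,

$$
|\tilde G_m(Y_m(x))-\chi(x)G_m(x)|\le2C_1\eta'\varpi(x)\qquad\text{on }X_m,
$$

where $x=0$ is included by continuity. Both values lie in the disc $|u|\le2$. On this disc, the map $u\mapsto u/(1+u/w)$ has Lipschitz constant at most $4$. It sends $\chi G_m$ to

$$
\frac{\chi F_m}{1-(1-\chi)F_m/w},
$$

which differs from $\chi F_m$ by at most $(1-\chi)/(w-1)$. Therefore

$$
|R_m(Y_m)-\chi F_m|\le8C_1\eta'\varpi+\frac{1-\chi}{w-1}\le\eta\,\varpi\qquad\text{on }X_m.\qquad∎
$$
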